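\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{remm}{Remark}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the periodogram limit theorem for Poisson sampled
long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time Gaussian process with long memory is observed at Poisson
times. Ould Haye, Philippe and Robet showed that the normalized periodogram of
the observations, at finitely many Fourier frequencies, has weighted $\chi^2$
limits. We give a short and self-contained proof. An elementary inequality shows
that the discrete Fourier transform of the sample is close in mean square to the
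Fourier integral of the underlying path, which is exactly Gaussian. The only
property of the spectral density that we use is its power behaviour at zero, so
the theorem also holds under a weaker assumption.
\end{abstract}

\section{Introduction}

Unevenly spaced data are often modelled as the values of a continuous-time
process at random instants. The spectral theory of such models goes back to
\citet{SS}. For long memory processes, the effect of renewal sampling was studied
by \citet{PV} in discrete time and by \citet{PRV} in continuous time. The latter
paper shows that sampling generally destroys joint Gaussianity. Hence the limit
law found by \citet{HB} for the low-frequency periodogram of a Gaussian series
does not carry over automatically.

The main result of \citet[Theorem 1]{OPR} is that this law persists under Poisson
sampling. Their proof conditions on the sampling times, which produces a Gaussian
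vector with a random covariance matrix. The mean of this matrix is treated by an
expansion of the sampled spectral density and Theorem~5 of \citet{HB}. Its
fluctuations are controlled by an expansion of the covariance function with a
uniform remainder, obtained by Stieltjes integrations by parts, followed by
estimates of negative moments of Gamma variables. The later work of
\citet{OP25,OP26}, on partial sums under general renewal sampling, also proceeds
through the variance conditional on the sampling times.

In this paper we condition on the path instead. A sum over Poisson points is then
an unbiased estimate of an integral, with an error of order $n^{1/2}$ on $[0,n]$.
Because of long memory the integral has the larger order $n^{1/2+d}$, so the
sampling can simply be removed. No random covariance matrix appears, and we need
neither estimates on the decay of the covariance function nor the theorem of
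\citet{HB}. That Poisson sampling acts as an added white noise is a classical
idea in inference with observed sampling times (see \citealp{Bri,Mas,Karr}). Here
we combine it with the remark that replacing the $k$th sampling time by its
index $k$ costs no more than this noise.

The model is as follows. The observations are
\[
Y_k=X_{T_k},\qquad k=1,2,\ldots,
\]
and three assumptions are in force throughout.
\begin{itemize}
\item[$H_X$:] $X=(X_t)_{t\ge0}$ is a real, zero-mean, stationary Gaussian
process, taken in a jointly measurable version, with an (even) spectral density
$f_X$:
\[
\sigma_X(t-s):=\cov(X_s,X_t)=\int_\R e^{i\lambda(t-s)}f_X(\lambda)\,d\lambda .
\]
We write $\sigma^2=\sigma_X(0)$.
\item[$H_T$:] $T=(T_k)_{k\ge1}$ is the sequence of arrival times of a Poisson
process of rate 1, independent of $X$.
\item[$H_d$:] $|\lambda|^{2d}f_X(\lambda)\to c$ as $\lambda\to0$, for some $c>0$
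and $0<d<1/2$.
\end{itemize}
In place of $H_d$, \citet{OPR} use the condition $H_f$ that
$f_X(\lambda)=c|\lambda|^{-2d}(1-h(|\lambda|))$, where $h$ is nondecreasing,
differentiable at $0$, and goes from $h(0)=0$ to $h(\infty)=1$. Since such an $h$
is continuous at $0$, $H_f$ implies $H_d$.

Section~\ref{sec:spec} determines the size of the normalization, which is the
spectral density of $Y$ near zero. Section~\ref{sec:perio} contains the
comparison inequality and the limit theorem.

\section{Spectral density of the sampled process near zero}\label{sec:spec}

Formula \eqref{fY} below and its derivation from the Poisson kernel are due to
\citet{OPR}; we include the derivation for completeness. Only the leading term at
zero is needed, and it follows by dominated convergence.

\begin{prop}\label{prop}
The process $Y$ has the spectral density
\begin{equation}\label{fY}
f_Y(x)=\frac1{2\pi}\int_\R
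\frac{\lambda^2}{(\lambda-\sin x)^2+(1-\cos x)^2}\,f_X(\lambda)\,d\lambda,
\qquad 0<|x|\le\pi,
\end{equation}
and $f_Y(x)\sim c|x|^{-2d}$ as $x\to0$.
\end{prop}

\begin{proof}
Put $z=\E e^{i\lambda T_1}=(1-i\lambda)^{-1}$. By independence, for $r\ge0$,
\[
\cov(Y_k,Y_{k+r})=\E\,\sigma_X(T_{k+r}-T_k)=\int_\R z^rf_X(\lambda)\,d\lambda .
\]
For $\lambda\ne0$ we have $|z|<1$, and the fraction in the integrand of
\eqref{fY} equals
\[
\frac{1-|z|^2}{|1-ze^{-ix}|^2}
=1+\sum_{r\ge1}\bigl(z^re^{-irx}+\bar z^{\,r}e^{irx}\bigr).
\]
It is nonnegative with average 1 over $x\in[-\pi,\pi]$. So Fubini's theorem gives
$\int_{-\pi}^{\pi}e^{irx}f_Y(x)\,dx=\int_\R z^rf_X(\lambda)\,d\lambda$. As $f_Y$
is even, this proves the first claim.

Now let $x\downarrow0$, and set $a=\sin x\sim x$ and $b=1-\cos x\sim x^2/2$. If
$|\lambda-a|>a/2$ then $|\lambda|\le3|\lambda-a|$, so these $\lambda$ contribute
at most $9\sigma^2/(2\pi)$ to \eqref{fY}. For the others we substitute
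$\lambda=a+bs$ and get
\[
x^{2d}f_Y(x)=O(x^{2d})+\int_{|s|\le a/(2b)}
\left[\frac{x^2}{2b}\Bigl(\frac{\lambda}{x}\Bigr)^{2-2d}
\lambda^{2d}f_X(\lambda)\right]\frac{ds}{\pi(1+s^2)} .
\]
Here $a/2\le\lambda\le3a/2$, so by $H_d$ the bracket is uniformly bounded for
small $x$. For fixed $s$ we have $\lambda/x\to1$, and the bracket tends to $c$.
Since $a/(2b)\to\infty$, dominated convergence gives $x^{2d}f_Y(x)\to c$.
\end{proof}

\section{Asymptotic distribution of the periodogram}\label{sec:perio}

We use one standard fact on the Poisson process, Campbell's variance formula
\citep[Section 3.2]{King}: for a deterministic, complex-valued
$\varphi\in L^2[0,n]$,
\begin{equation}\label{campbell}
\E\Bigl|\sum_{k:\,T_k\le n}\varphi(T_k)-\int_0^n\varphi(t)\,dt\Bigr|^2
=\int_0^n|\varphi(t)|^2\,dt .
\end{equation}
Indeed, the sum is compound Poisson, with mean $n\E\varphi(U)$ and variance
$n\E|\varphi(U)|^2$, where $U$ is uniform on $[0,n]$. The following lemma is the
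key step. We write $\|V\|_2=(\E|V|^2)^{1/2}$.

\begin{Lem}\label{lem}
For every integer $n\ge1$ and every $\lambda\in\R$,
\[
\Bigl\|\sum_{k=1}^ne^{ik\lambda}Y_k-\int_0^ne^{it\lambda}X_t\,dt\Bigr\|_2
\le\sigma\sqrt n\,\bigl(2+n|\lambda|\bigr).
\]
\end{Lem}

\begin{proof}
Let $\xi_t=e^{it\lambda}X_t$, and let $N$ be the number of sampling times in
$[0,n]$. The difference is $A+B+D$, where
\[
A=\sum_{k=1}^n\bigl(e^{ik\lambda}-e^{iT_k\lambda}\bigr)X_{T_k},\qquad
B=\sum_{k=1}^n\xi_{T_k}-\sum_{k=1}^N\xi_{T_k},
\]
\[
D=\sum_{k=1}^N\xi_{T_k}-\int_0^n\xi_t\,dt .
\]
By independence, $\E(X_{T_k}^2\mid T)=\sigma^2$. Since $\E(T_k-k)^2=k$, the
triangle inequality gives
\[
\|A\|_2\le\sigma|\lambda|\sum_{k=1}^n\|T_k-k\|_2\le\sigma|\lambda|\,n^{3/2}.
\]
Given $T$, the variable $B$ is a sum of $|N-n|$ terms, each with second moment
$\sigma^2$. Hence $\E|B|^2\le\sigma^2\,\E(N-n)^2=\sigma^2n$. Finally,
$\E\int_0^n|\xi_t|^2dt=\sigma^2n$ is finite, so we may apply \eqref{campbell}
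conditionally on $X$, with $\varphi=\xi$. This gives $\E|D|^2=\sigma^2n$.
\end{proof}

We now introduce the limit, in the notation of \citet{OPR}. For integers
$j,k\ge1$, let
\begin{align*}
L_{j,k}(d)&=\frac{(jk)^d}{\pi}\int_\R
\frac{\sin^2(u/2)}{(2\pi k-u)(2\pi j-u)}\Bigl|\frac u{2\pi}\Bigr|^{-2d}du,\\
R_{j,k}(d)&=\frac{(jk)^d}{\pi}\int_\R
\frac{\sin^2(u/2)}{(2\pi k+u)(2\pi j-u)}\Bigl|\frac u{2\pi}\Bigr|^{-2d}du,
\end{align*}
and put $L_j(d)=2L_{j,j}(d)>0$ and $R_j(d)=R_{j,j}(d)$. The integrals converge
absolutely, because $\sin^2(u/2)$ has a double zero at each multiple of $2\pi$.

\begin{thm}\label{thm}
Suppose that $H_X$, $H_T$ and $H_d$ hold, and let
\[
I_n(\lambda_j)=\frac1{2\pi n}\Bigl|\sum_{k=1}^nY_ke^{ik\lambda_j}\Bigr|^2,
\qquad\lambda_j=\frac{2\pi j}{n}.
\]
For every fixed finite set $J$ of positive integers, as $n\to\infty$,
\begin{equation}\label{limit}
\left(\frac{I_n(\lambda_j)}{f_Y(\lambda_j)}\right)_{j\in J}
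\xrightarrow{\ \mathcal D\ }
\Bigl(L_j(d)\bigl[Z_1^2(j)+Z_2^2(j)\bigr]\Bigr)_{j\in J},
\end{equation}
where $(Z_1(j))_{j\in J}$ and $(Z_2(j))_{j\in J}$ are independent zero-mean
Gaussian vectors such that, for all $j,k\in J$,
\begin{align*}
\cov(Z_1(j),Z_1(k))&=\frac{L_{j,k}(d)-R_{j,k}(d)}{\sqrt{L_j(d)L_k(d)}},\\
\cov(Z_2(j),Z_2(k))&=\frac{L_{j,k}(d)+R_{j,k}(d)}{\sqrt{L_j(d)L_k(d)}}.
\end{align*}
In particular,
\[
\var Z_1(j)=\frac12-\frac{R_j(d)}{L_j(d)},\qquad
\var Z_2(j)=\frac12+\frac{R_j(d)}{L_j(d)}.
\]
\end{thm}

\begin{proof}
Let $v_{n,j}=\sqrt{2\pi nf_Y(\lambda_j)}$. By Proposition~\ref{prop},
\begin{equation}\label{norm}
v_{n,j}^2\sim2\pi c\,(2\pi j)^{-2d}\,n^{1+2d}.
\end{equation}
Put $g_{1,j}(s)=\cos(2\pi js)$, $g_{2,j}(s)=\sin(2\pi js)$ and
\[
W_{n,p}(j)=\frac1{v_{n,j}}\int_0^ng_{p,j}(t/n)X_t\,dt,\qquad p=1,2,\quad j\in J.
\]
Since $n\lambda_j=2\pi j$ does not depend on $n$, Lemma~\ref{lem} and
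\eqref{norm} give
\begin{equation}\label{approx}
\Bigl\|\frac1{v_{n,j}}\sum_{k=1}^nY_ke^{ik\lambda_j}
-\bigl(W_{n,1}(j)+iW_{n,2}(j)\bigr)\Bigr\|_2=O(n^{-d}).
\end{equation}
The variables $W_{n,p}(j)$ are mean-square limits of Riemann sums of $X$, so they
are jointly Gaussian with mean zero. It remains to find the limits of their
covariances.

Write $\hat g(u)=\int_0^1g(s)e^{ius}ds$. Direct integration gives
\begin{equation}\label{ghat}
\begin{aligned}
\hat g_{1,j}(u)&=e^{iu/2}\sin(u/2)
\Bigl[\frac1{2\pi j+u}-\frac1{2\pi j-u}\Bigr],\\
\hat g_{2,j}(u)&=-i\,e^{iu/2}\sin(u/2)
\Bigl[\frac1{2\pi j+u}+\frac1{2\pi j-u}\Bigr].
\end{aligned}
\end{equation}
Fix $p,q\in\{1,2\}$ and $j,k\in J$, and let
$K=\hat g_{p,j}\,\overline{\hat g_{q,k}}$. Then $|K(u)|\le C/(1+u^2)$ for a
constant $C$. By $H_X$, Fubini's theorem and the substitution $u=n\lambda$,
\[
\cov\bigl(W_{n,p}(j),W_{n,q}(k)\bigr)
=\frac{n^{1+2d}}{v_{n,j}v_{n,k}}\int_\R K(u)\,n^{-2d}f_X(u/n)\,du .
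\]
Choose $\delta>0$ such that $f_X(\lambda)\le2c|\lambda|^{-2d}$ for
$0<|\lambda|\le\delta$. The part of the integral over $|u|>\delta n$ has modulus
at most $C(\delta n)^{-2}n^{1-2d}\sigma^2$, which tends to $0$. On
$|u|\le\delta n$, the function $n^{-2d}f_X(u/n)$ is at most $2c|u|^{-2d}$, and it
tends to $c|u|^{-2d}$ for each $u\neq0$. Dominated convergence and \eqref{norm}
therefore give
\begin{equation}\label{covlim}
\cov\bigl(W_{n,p}(j),W_{n,q}(k)\bigr)\longrightarrow
\frac{(jk)^d}{2\pi}\int_\R K(u)\Bigl|\frac u{2\pi}\Bigr|^{-2d}du .
\end{equation}
The first bracket in \eqref{ghat} is odd in $u$ and the second is even, so the
limit is $0$ when $p\ne q$. When $p=q$, the product of the two brackets has four
terms, which are exchanged in pairs by $u\mapsto-u$. The limit is thus
$L_{j,k}(d)-R_{j,k}(d)$ for $p=q=1$, and $L_{j,k}(d)+R_{j,k}(d)$ for $p=q=2$.

Zero-mean Gaussian vectors converge in law when their covariances converge, so
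$(W_{n,p}(j))_{p,j}$ converges in law to $(\sqrt{L_j(d)}\,Z_p(j))_{p,j}$. By
\eqref{approx} and Slutsky's lemma,
\[
\Bigl(\frac1{v_{n,j}}\sum_{k=1}^nY_ke^{ik\lambda_j}\Bigr)_{j\in J}
\xrightarrow{\ \mathcal D\ }
\Bigl(\sqrt{L_j(d)}\,\bigl[Z_1(j)+iZ_2(j)\bigr]\Bigr)_{j\in J}.
\]
Taking squared moduli gives \eqref{limit}.
\end{proof}

\begin{remm}
Gaussianity plays no role in Proposition~\ref{prop}, Lemma~\ref{lem} or
\eqref{approx}. So let $X$ be any measurable, zero-mean, second-order stationary
process satisfying $H_d$, sampled as in $H_T$. If its normalized Fourier
integrals $W_{n,1}(j)+iW_{n,2}(j)$, $j\in J$, have a joint limit law, Gaussian or
not, then the normalized discrete Fourier transforms of the sample have the same
limit law.
\end{remm}

\begin{thebibliography}{99}

\bibitem[Brillinger(1972)]{Bri}
Brillinger, D.~R. (1972). The spectral analysis of stationary interval functions.
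\emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and
Probability}, 1:483--513.

\bibitem[Hurvich and Beltr\~ao(1993)]{HB}
Hurvich, C.~M. and Beltr\~ao, K.~I. (1993). Asymptotics for the low-frequency
ordinates of the periodogram of a long-memory time series.
\emph{Journal of Time Series Analysis}, 14:455--472.

\bibitem[Karr(1986)]{Karr}
Karr, A.~F. (1986). Inference for stationary random fields given Poisson samples.
\emph{Advances in Applied Probability}, 18:406--422.

\bibitem[Kingman(1993)]{King}
Kingman, J.~F.~C. (1993). \emph{Poisson Processes}. Oxford University Press.

\bibitem[Masry(1978)]{Mas}
Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time
processes. \emph{IEEE Transactions on Information Theory}, 24:173--183.

\bibitem[Ould Haye and Philippe(2025)]{OP25}
Ould Haye, M. and Philippe, A. (2025). Asymptotics for irregularly observed long
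memory processes. \emph{Stochastic Processes and their Applications}, 185:104631.

\bibitem[Ould Haye and Philippe(2026)]{OP26}
Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory
L\'evy-driven moving average processes. arXiv:2608.00873.

\bibitem[Ould Haye et~al.(2024)]{OPR}
Ould Haye, M., Philippe, A. and Robet, C. (2024). Inference for continuous-time
long memory randomly sampled processes. \emph{Statistical Papers},
65:3111--3134. arXiv:1908.06735.

\bibitem[Philippe et~al.(2021)]{PRV}
Philippe, A., Robet, C. and Viano, M.-C. (2021). Random discretization of
stationary continuous time processes. \emph{Metrika}, 84:375--400.

\bibitem[Philippe and Viano(2010)]{PV}
Philippe, A. and Viano, M.-C. (2010). Random sampling of long-memory stationary
processes. \emph{Journal of Statistical Planning and Inference}, 140:1110--1124.

\bibitem[Shapiro and Silverman(1960)]{SS}
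Shapiro, H.~S. and Silverman, R.~A. (1960). Alias-free sampling of random noise.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 8:225--248.

\end{thebibliography}
\end{document}
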